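\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\begin{frontmatter}

\title{An accelerated switching proximal method with optimal complexity for constrained difference-of-convex optimization}
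\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider difference-of-convex problems with $m$ composite inequality constraints, in which each nonsmooth convex term has its own proximal mapping and no joint subproblem solver is available. Under a uniform Slater condition, Liu, Zhang and Yang recently obtained an $\eps$-KKT point in $O(\eps^{-2})$ outer iterations and $O(\eps^{-4})$ component proximal updates. We show that the optimal dimension-free number of updates is $\Theta(\min\{\sqrt m\,\eps^{-3},\eps^{-4}\})$, with no logarithmic factor. The upper bound is attained, under the same assumptions, by a feasible method that switches between proximal steps on strongly violated components and variance-reduced steps on a barrier. The output is always an $\eps$-KKT point, and the cost is bounded in expectation. The lower bound holds for all randomized algorithms, even if only the proximal mappings of the constraints are charged.
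\end{abstract}

\end{frontmatter}

\noindent\textbf{MSC Code}: 65Y20, 90C06, 90C26, 90C60

\section{Introduction}

The subject of this paper is the oracle complexity of the difference-of-convex (DC) program
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x\in\R^n}\quad & F(x):=f(x)+P_1(x)-P_2(x)\\
\mathrm{s.t.}\quad & G_i(x):=g_i(x)+Q_{i1}(x)-Q_{i2}(x)\le0,\qquad i\in[m]:=\{1,\ldots,m\}.
\end{aligned}
\end{equation}
We work in the setting of Liu, Zhang and Yang~\cite{LZY}.

\begin{assumption}\label{ass:data}
The data of \eqref{eq:problem} have the following properties.
\begin{enumerate}[(i)]
\item The gradients of $f,g_1,\ldots,g_m$ are $L$-Lipschitz on $\R^n$, where $L\ge1$.
\item Each of $P_1,P_2,Q_{i1},Q_{i2}$ is a finite convex function on $\R^n$.
\item A feasible point $x^0$ is given, and the set $\Omega_0$ of feasible points $x$ with $F(x)\le F(x^0)$ is bounded.
\end{enumerate}
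\end{assumption}

\noindent In particular, $\Omega_0$ is compact and the optimal value $F_{\inf}$ is finite. An algorithm may ask for function values, gradients of $f$ and $g_i$, subgradients of $P_2$ and $Q_{i2}$, and proximal points of $P_1$ and $Q_{i1}$. By a \emph{component update} we mean one evaluation of one of these $m+1$ proximal mappings. Sparse regression with groupwise constraints and sparse spectral design are models of this form~\cite{LZY}.

Majorization methods reduce such problems to $O(\eps^{-2})$ convex subproblems; see, for example, \cite{BDL}. Each subproblem couples all the nonsmooth terms, so the total cost depends on how it is solved with the individual oracles. Switching methods, which go back to Polyak~\cite{Polyak}, read the constraint values and then act on a single component. With subgradient steps they have complexity $O(\eps^{-4})$ for weakly convex constraints~\cite{HL,JG} and for DC constraints~\cite{HHYL}. The closest work is~\cite{LZY}, where the steps are proximal. Its main theorem gives an $\eps$-KKT point of \eqref{eq:problem} after $O(\eps^{-2})$ outer iterations, $O(\eps^{-4})$ component updates and $O(m\eps^{-4})$ constraint values.

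Smoothing~\cite{Nesterov} improves the dependence on $\eps$ when every component may be processed at every step. For a DC objective and a convex composite constraint, Xu, Pong and Zhang~\cite{XPZ} obtain $O(\eps^{-3})$ iterations; see also~\cite{XPS}. Their constraint has no subtracted nonsmooth term, their KKT notion uses $\eps$-subgradients, and each iteration differentiates a smoothing of the entire constraint. For the maximum of $m$ convex functions with $O(1/\eps)$-Lipschitz gradients, Carmon, Jambulapati, Jin and Sidford~\cite{CJJS} reach accuracy $\eps$ with $\widetilde O(m\eps^{-2/3}+\sqrt m\,\eps^{-1})$ evaluations. Applied to Moreau envelopes within a majorization scheme, their method suggests a bound of $\widetilde O(m\eps^{-8/3}+\sqrt m\,\eps^{-3})$ updates for \eqref{eq:problem}. We have not seen this bound stated, but it is a natural benchmark. Its first term dominates when $m\gg\eps^{-2/3}$ and exceeds $\eps^{-4}$ when $m\gg\eps^{-4/3}$.

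Existing lower bounds do not settle the question either. Li and Pan~\cite{LP} prove that weakly convex minimization requires $\Omega(\eps^{-4})$ subgradient queries, but their model has no proximal oracle. Woodworth and Srebro~\cite{WS} allow proximal oracles and find a factor $\sqrt m$ for randomized methods, but they treat convex averages and objective error.

We prove that the optimal number of component updates for \eqref{eq:problem} is
\begin{equation}\label{eq:rate}
\Theta\bigl(\min\{\sqrt m\,\eps^{-3},\ \eps^{-4}\}\bigr).
\end{equation}
There are three contributions. The first is an accelerated switching proximal (ASP) method for a system of convex inequalities. At relative accuracy $1/\chi$ it uses $O(\min\{\sqrt m\,\chi,\chi^2\})$ component updates (Theorem~\ref{thm:inner}). The second is an outer scheme which, under the assumptions of~\cite{LZY}, keeps all iterates feasible and always returns an $\eps$-KKT point. In expectation it takes $O(\eps^{-2})$ outer iterations and the number of updates in \eqref{eq:rate}, and it needs $O(\min\{\sqrt m\,\eps^{-3}+m^{7/4}\eps^{-5/2},\,m\eps^{-4}\})$ function values (Theorem~\ref{thm:outer}). Both oracle counts of~\cite{LZY} are thus reduced whenever $m=o(\eps^{-2})$. The third is a matching lower bound on the updates for every $m\ge1$ (Theorem~\ref{thm:lower}). It shows that the bound $O(\eps^{-4})$ is optimal precisely when $m$ is at least of order $\eps^{-2}$.

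Section~\ref{sec:model} fixes the stationarity notion, the models and the regularity condition. Section~\ref{sec:inner} describes the inner and outer methods, and Section~\ref{sec:outer} proves the upper bound. The lower bound is the topic of Section~\ref{sec:lower}. Section~\ref{sec:conclusion} closes with the questions that remain open.

\section{Notation and preliminaries}\label{sec:model}

Norms are Euclidean, $\B(x,r)$ is the closed ball with center $x$ and radius $r$, and $[a]_+:=\max\{a,0\}$. For a finite convex function $h$, we write $\partial h$ for its subdifferential, $h^*$ for its conjugate, and $\prox_{\gamma h}(v)$ for the minimizer of $h+\norm{\cdot-v}^2/(2\gamma)$. It is convenient to set $[m]_0:=\{0,\ldots,m\}$, $g_0:=f$, $Q_{01}:=P_1$ and $Q_{02}:=P_2$.

We use the stationarity notion of~\cite{LZY} without change.

\begin{definition}[$\eps$-KKT point]\label{def:kkt}
We call $x$ an $\eps$-KKT point of \eqref{eq:problem} if there are a feasible $z\in\B(x,\eps)$, a multiplier $\lambda\in\R^m_+$, and subgradients $q_{i1}\in\partial Q_{i1}(z)$, $q_{i2}\in\partial Q_{i2}(x)$, $i\in[m]_0$, such that, with $\lambda_0:=1$,
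\[
\Big\|\sum_{i=0}^m\lambda_i\bigl(\nabla g_i(z)+q_{i1}-q_{i2}\bigr)\Big\|\le\eps,
\qquad
\sum_{i=1}^m|\lambda_iG_i(z)|\le\eps.
\]
\end{definition}

Fix selections $\zeta_i(x)\in\partial Q_{i2}(x)$, $i\in[m]_0$. At a center $x\in\Omega_0$ we form the convex models
\begin{align*}
\ell_{0,x}(z)&:=\ip{\nabla f(x)-\zeta_0(x)}{z-x}+P_1(z)-P_1(x),\\
\ell_{i,x}(z)&:=G_i(x)+\ip{\nabla g_i(x)-\zeta_i(x)}{z-x}+Q_{i1}(z)-Q_{i1}(x),\qquad i\in[m].
\end{align*}
Their maximum $\ell_x:=\max_{i\in[m]_0}\ell_{i,x}$ is an improvement function, as in the classical methods of centers~\cite{Polak}, and $\ell_x(x)=0$. Smoothness of $g_i$ and convexity of $Q_{i2}$ imply
\begin{equation}\label{eq:major}
\max\{F(z)-F(x),\,G_1(z),\ldots,G_m(z)\}\le\ell_x(z)+\frac L2\norm{z-x}^2,\qquad z\in\R^n.
\end{equation}
Since $\prox_{\gamma\ell_{i,x}}(v)=\prox_{\gamma Q_{i1}}\bigl(v-\gamma(\nabla g_i(x)-\zeta_i(x))\bigr)$, a proximal point of a model costs one component update.

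By compactness there is $M\ge1$ such that
\[
\norm{\nabla g_i(y_0)}+\norm{q_1}+\norm{q_2}\le M
\]
whenever $i\in[m]_0$, $q_1\in\partial Q_{i1}(y_1)$, $q_2\in\partial Q_{i2}(y_2)$, and $y_0,y_1,y_2$ are within distance $1$ of $\Omega_0$. Hence, on $\B(x,1)$, the subgradients of each $\ell_{i,x}$ have norm at most $M$ and each $G_i$ is $M$-Lipschitz.

\begin{assumption}[Uniform Slater condition]\label{ass:slater}
For some $\sigma>0$, each $x\in\Omega_0$ admits a point $s_x\in\B(x,1)$ with $\ell_{i,x}(s_x)\le-\sigma$ for all $i\in[m]$.
\end{assumption}

\begin{remark}\label{rem:slater}
The condition in~\cite{LZY} asks for a point $s\in\R^n$ with $\ell_{i,x}(s)+\frac{\mu_i}2\norm{s-x}^2\le-\sigma_S$ for all $i\in[m]$, where $\mu_i,\sigma_S>0$ are fixed. It implies Assumption~\ref{ass:slater} with $\sigma=\min\{\sigma_S,\sqrt{2\mu\sigma_S}\}$, where $\mu:=\min_i\mu_i$. Indeed, let $\rho:=\norm{s-x}$. If $\rho\le1$, take $s_x=s$. Otherwise take $s_x=x+(s-x)/\rho$. Convexity and $\ell_{i,x}(x)\le0$ then give $\ell_{i,x}(s_x)\le-\sigma_S/\rho-\mu\rho/2\le-\sqrt{2\mu\sigma_S}$.
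\end{remark}

\section{Algorithm}\label{sec:inner}

By \eqref{eq:major}, a point near $x$ at which all the models are sufficiently negative is feasible and has a smaller objective value. We first give a method that finds such a point for a general convex system, and then place it in an outer loop.

\subsection{Accelerated switching proximal method}

Let $H_0,\ldots,H_m$ be finite convex functions on $\R^n$ whose subgradients have norm at most $M$ on $\cB:=\B(z^0,R)$, and let $\Pi$ be the projection onto $\cB$. Given $0<\tau\le MR$, we seek $z\in\cB$ with $\max_iH_i(z)\le\tau$. Success is required only under the margin condition
\begin{equation}\label{eq:margin}
\max_{i\in[m]_0}H_i(z^*)\le-\tau\quad\text{for some }z^*\in\cB.
\end{equation}
The parameters are
\begin{equation}\label{eq:param}
\begin{gathered}
N:=m+1,\qquad \chi:=\frac{MR}\tau,\qquad N_*:=\min\{N,\chi^2\},\qquad T:=\chi\sqrt{N_*},\qquad S:=\sqrt{N_*T},\\
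\theta:=\frac{MR}{\sqrt{N_*}},\qquad \gamma:=\frac{\theta}{4M^2},\qquad \beta:=8\gamma.
\end{gathered}
\end{equation}
They satisfy $\theta\ge\tau$ and $1\le N_*\le S\le T$.

The method builds a weighted average $y$ of its iterates, with total weight $a$. We store it as the point $(ay,a)$ of the convex cone $\cK:=\{(ay,a):y\in\cB,\ a\ge0\}$. For $Z=(ay,a)\in\cK$ with $a>0$, define
\[
\bar y_i:=\prox_{(\beta/a)H_i}(y),\qquad
u_i(Z):=\frac a\beta(y-\bar y_i),\qquad
E_i(Z):=aH_i(\bar y_i)+\frac\beta2\norm{u_i(Z)}^2,
\]
and set $u_i(0):=0$, $E_i(0):=0$. Thus $E_i(Z)/a$ is a Moreau envelope of $H_i$ at $y$, whose smoothing parameter decreases as $a$ grows.

\begin{lemma}\label{lem:envelope}
Let $i\in[m]_0$ and $Z=(ay,a)\in\cK$.
\begin{enumerate}[\rm(i)]
\item $\norm{u_i(Z)}\le M$ and $aH_i(y)\le E_i(Z)+\theta$.
\item $E_i$ is convex on $\cK$.
\item If $Y=Z+h(w,1)$ with $h>0$ and $w\in\cB$, then, for every $v\in\R^n$,
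\[
E_i(Y)-E_i(Z)+\frac\beta2\norm{u_i(Y)-u_i(Z)}^2\le h\bigl[H_i(v)+\ip{u_i(Y)}{w-v}\bigr].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $i$. Part (i) is trivial for $a=0$. Let $a>0$ and $r\in\partial H(y)$. Since $u(Z)\in\partial H(\bar y)$, monotonicity gives $\ip{r-u(Z)}{u(Z)}\ge0$, so $\norm{u(Z)}\le\norm r\le M$. Also
\[
aH(y)\le aH(\bar y)+\beta\ip r{u(Z)}\le E(Z)+\frac\beta2M^2=E(Z)+\theta .
\]

For $u\in\operatorname{dom}H^*$, consider the affine function
\[
A_u(X,a):=\ip uX-aH^*(u)-\frac\beta2\norm u^2 .
\]
If $a>0$, then $u\mapsto A_u(Z)$ is $\beta$-strongly concave. It is maximized at $u(Z)$, because $\bar y\in\partial H^*(u(Z))$ and $ay-a\bar y-\beta u(Z)=0$. By the Fenchel equality, its maximum is $E(Z)$. Therefore
\begin{equation}\label{eq:minorant}
A_u(Z)\le E(Z)-\frac\beta2\norm{u-u(Z)}^2 .
\end{equation}
For $Z=0$, \eqref{eq:minorant} holds with equality. Hence, at every nonzero point of $\cK$, the function $E$ is touched by an affine minorant. Since $0$ is an extreme point of $\cK$, this proves (ii).

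Finally, with $\hat u:=u(Y)$, we have $E(Y)=A_{\hat u}(Y)=A_{\hat u}(Z)+h[\ip{\hat u}w-H^*(\hat u)]$. Now (iii) follows from \eqref{eq:minorant} and $-H^*(\hat u)\le H(v)-\ip{\hat u}v$.
\end{proof}

In view of (i), it is enough to keep every $E_i$ below $4\theta$ until $a\ge5\theta/\tau$. For this purpose we use the barriers and directions
\[
B_i(Z):=\frac{4\theta}{4\theta-E_i(Z)},\qquad D_i(Z):=B_i(Z)^2u_i(Z),
\]
with $B_i(Z):=+\infty$ if $E_i(Z)\ge4\theta$. Each $B_i$ is positive and convex on $\cK$, and $B_i(0)=1$. One component update and one function value give both $B_i(Z)$ and $D_i(Z)$. Taking a reciprocal in place of an exponential avoids a factor $\log m$, much as polynomial potentials do in bandit problems~\cite{AB}.

The next lemma shows that a barrier changes in a controlled way when the added weight is the reciprocal of its value and the added point is not strongly infeasible.

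\begin{lemma}\label{lem:barrier}
Let $Z\in\cK$ with $b:=B_i(Z)<\infty$, let $w\in\cB$ with $H_i(w)\le2\theta$, and set $Y:=Z+b^{-1}(w,1)$. Then $\hat b:=B_i(Y)\le2b$. If \eqref{eq:margin} holds, then
\begin{equation}\label{eq:barrier}
\ip{D_i(Y)}{w-z^*}\ge\frac\tau2b^2+4\theta b(\hat b-b)+\frac{\gamma}{1+b^2}\norm{D_i(Y)-D_i(Z)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $E_i(Z)=4\theta(1-1/b)$. Lemma~\ref{lem:envelope}(iii) with $v=w$ gives $E_i(Y)\le E_i(Z)+2\theta/b=4\theta(1-1/(2b))$, that is, $\hat b\le2b$.

Write $u:=u_i(Z)$ and $\hat u:=u_i(Y)$. Apply Lemma~\ref{lem:envelope}(iii) with $v=z^*$ and multiply by $b\hat b^2$. This gives
\[
\ip{D_i(Y)}{w-z^*}\ge\tau\hat b^2+4\theta\hat b(\hat b-b)+\frac\beta2b\hat b^2\norm{\hat u-u}^2 .
\]
Here $\hat b(\hat b-b)=b(\hat b-b)+(\hat b-b)^2$, and $\tau\hat b^2+\theta(\hat b-b)^2\ge\tau b^2/2$ because $\theta\ge\tau$. The right-hand side is therefore at least $\frac\tau2b^2+4\theta b(\hat b-b)+\Xi$, where
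\[
\Xi:=3\theta(\hat b-b)^2+\frac\beta2b\hat b^2\norm{\hat u-u}^2 .
\]
On the other hand, $D_i(Y)-D_i(Z)=\hat b^2(\hat u-u)+(\hat b^2-b^2)u$ has norm at most $2b\hat b\norm{\hat u-u}+3bM|\hat b-b|$. By the Cauchy--Schwarz inequality, its squared norm is at most
\[
\Bigl(\frac{8b}\beta+\frac{3b^2M^2}\theta\Bigr)\Xi=\frac{b+3b^2/4}{\gamma}\,\Xi\le\frac{1+b^2}\gamma\,\Xi .
\]
This proves \eqref{eq:barrier}.
\end{proof}

Algorithm~\ref{alg:asp} secures the hypothesis $H_i(w)\le2\theta$ by switching. The switching threshold is $\theta$, which can be much larger than $\tau$, so such steps are rare. All other steps add a point to the average. They combine an extragradient step~\cite{Nemirovski} with an accelerated variance-reduced estimator of the kind used in~\cite{AllenZhu}. As in~\cite{Zhou}, each component has its own anchor $Z_i$, and as in~\cite{CJJS}, components with large multiplier estimates are sampled more often. In addition, the anchor $Z_i$ is renewed once the weight $1/B_i(Z_i)$ has been added, so that each component runs on its own time scale.

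\begin{algorithm}[H]
\caption{Accelerated switching proximal method (ASP)}
\label{alg:asp}
\begin{algorithmic}[1]
\Require $H_0,\ldots,H_m$, $z^0$, $R$, $M$, $\tau$, and a mode (sampled or full).
\State $z\gets z^0$ and $(X,a)\gets(0,0)$. Leave $\tilde z$ unset.
\State For $i\in[m]_0$: $Z_i=(X_i,a_i)\gets(0,0)$, $b_i\gets1$, $d_i\gets0$.
\While{$a<5\theta/\tau$}
  \If{$\tilde z$ is unset or $\norm{z-\tilde z}>3\gamma M$}
    \State Find $j\in\argmax_{i\in[m]_0}H_i(z)$. If $H_j(z)\le\tau$, \textbf{return} $z$. \Comment{scan}
    \If{$H_j(z)>\theta$}
      \State $z\gets\Pi(\prox_{\gamma H_j}(z))$, unset $\tilde z$, and \textbf{continue}. \Comment{switching step}
    \EndIf
    \State $\tilde z\gets z$.
  \EndIf
  \State $p_i\gets1+b_i^2$, \ $p\gets\sum_ip_i$, \ $d\gets\sum_id_i$. \Comment{averaging step}
  \State $\Delta\gets\min\{1/p,\ \min_i(a_i+1/b_i-a)\}$.
  \State $w\gets\Pi(z-\gamma\Delta d)$. Write $Y_i:=Z_i+b_i^{-1}(w,1)$.
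  \State Sampled mode: draw $j$ with probability $p_j/p$ and set $v\gets d+(p/p_j)(D_j(Y_j)-d_j)$.
  \State Full mode: set $v\gets\sum_iD_i(Y_i)$.
  \State $z\gets\Pi(z-\gamma\Delta v)$ and $(X,a)\gets(X,a)+\Delta(w,1)$.
  \For{each $i$ with $a=a_i+1/b_i$}
    \State $Z_i\gets(X,a)$, \ $b_i\gets B_i(Z_i)$, \ $d_i\gets D_i(Z_i)$. \Comment{renewal}
  \EndFor
\EndWhile
\State \textbf{return} $X/a$.
\Statex \emph{Budget.} Stop and report failure rather than exceed $132S$ scans, or a total of $176T$ switching steps, averaging steps and renewals.
\end{algorithmic}
\end{algorithm}

For the analysis, we attach to each component a number $c_i$. It starts at $1$, and each averaging step adds $\Delta b_i(B_i(Y_i)-b_i)$ to it.

\begin{lemma}\label{lem:invariant}
Algorithm~\ref{alg:asp} is well defined. Every averaging step has $\max_iH_i(w)\le2\theta$, and throughout the run
\begin{equation}\label{eq:invariant}
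0<B_i(X,a)\le c_i<\infty,\qquad i\in[m]_0 .
\end{equation}
Every returned point $\bar z$ lies in $\cB$ and satisfies $\max_iH_i(\bar z)\le\tau$.
\end{lemma}

\begin{proof}
We use induction on the steps. Suppose that all $b_i$ are finite at the start of an averaging step. The renewal rule ensures $a<a_i+1/b_i$, so $\Delta>0$. Lemma~\ref{lem:envelope}(i) gives $\norm d\le Mp$, and hence $\norm{w-z}\le\gamma M$. Moreover, $\norm{z-\tilde z}\le3\gamma M$ and $H_i(\tilde z)\le\theta$. Thus $H_i(w)\le\theta+4\gamma M^2=2\theta$, and $B_i(Y_i)$ is finite by Lemma~\ref{lem:barrier}.

Fix $i$, and let $t$ range over the averaging steps since $Z_i$ was last set, including the present one. The choice of $\Delta$ ensures $\sum_t\Delta_tb_i\le1$. After the present step,
\[
(X,a)=\Bigl(1-\sum_t\Delta_tb_i\Bigr)Z_i+\sum_t\Delta_tb_i\,Y_{i,t}.
\]
Convexity of $B_i$ yields $B_i(X,a)\le b_i+\sum_t\Delta_tb_i(B_i(Y_{i,t})-b_i)$. Since $b_i\le c_i$ held when $Z_i$ was set, \eqref{eq:invariant} follows. In particular, a renewal produces a finite $b_i$, which completes the induction.

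A point returned by a scan has the stated property by construction. If $X/a$ is returned, then $E_i(X,a)<4\theta$ by \eqref{eq:invariant}, and Lemma~\ref{lem:envelope}(i) gives $H_i(X/a)\le5\theta/a\le\tau$.
\end{proof}

The accuracy of the output is therefore certain. It remains to show that the budget suffices.

\begin{theorem}[Complexity of ASP]\label{thm:inner}
Algorithm~\ref{alg:asp} uses at most $176T$ component updates in sampled mode and at most $176N_*T$ in full mode. Besides one function value per update, it uses at most $132NS$ function values. If \eqref{eq:margin} holds, the full mode returns a point, and the sampled mode does so with probability at least $1/2$.
\end{theorem}

\begin{proof}
If $N\ge\chi^2$, then $\theta=\tau$ and no averaging step occurs. Otherwise $N=N_*$. In both cases the stated costs follow from the budget.

Now assume \eqref{eq:margin} and remove the budget. Consider a switching step, and let $y:=\prox_{\gamma H_j}(z)$. As in the proof of Lemma~\ref{lem:envelope}(i), $\norm{y-z}\le\gamma M$. The subgradient inequality at $z$ then gives $H_j(y)\ge\theta-\gamma M^2=3\theta/4$. Since $(z-y)/\gamma\in\partial H_j(y)$,
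\begin{equation}\label{eq:switch}
\norm{\Pi(y)-z^*}^2\le\norm{z-z^*}^2-2\gamma\bigl(H_j(y)-H_j(z^*)\bigr)\le\norm{z-z^*}^2-\frac32\gamma\theta .
\end{equation}
If $N\ge\chi^2$, this allows at most $8\chi^2/3$ steps. As $T=S=\chi^2$ in that case, the budget is respected.

From now on let $N<\chi^2$, so that $M^2R^2=N\theta^2$ and $N\theta/\tau=T$. Define
\[
V:=\frac1{2\gamma}\norm{z-z^*}^2+4\theta\sum_{i=0}^mc_i .
\]
By Lemma~\ref{lem:invariant}, $V\ge0$. Its initial value is at most $2M^2R^2/\theta+4N\theta=6N\theta$. By \eqref{eq:switch}, a switching step decreases $V$ by at least $3\theta/4$.

Consider next an averaging step from $z$ to $z^+$. The optimality conditions of the two projections, and Young's inequality, give
\begin{align*}
2\gamma\Delta\ip v{z^+-z^*}&\le\norm{z-z^*}^2-\norm{z^+-z^*}^2-\norm{z^+-z}^2,\\
2\gamma\Delta\ip d{w-z^+}&\le\norm{z^+-z}^2-\norm{w-z}^2-\norm{w-z^+}^2,\\
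2\gamma\Delta\ip{v-d}{w-z^+}&\le2\gamma^2\Delta^2\norm{v-d}^2+\tfrac12\norm{w-z^+}^2 .
\end{align*}
We add these inequalities and use $\norm{z^+-z}^2\le2\norm{w-z}^2+2\norm{w-z^+}^2$ to obtain
\begin{equation}\label{eq:extragradient}
\Delta\ip v{w-z^*}\le\frac{\norm{z-z^*}^2-\norm{z^+-z^*}^2}{2\gamma}+\gamma\Delta^2\norm{v-d}^2-\frac{\norm{z^+-z}^2}{8\gamma}.
\end{equation}
Let $\E_t$ denote expectation conditional on the past. The quantities $\Delta$, $w$ and $Y_i$ are determined before the draw. In both modes,
\[
\E_tv=\sum_iD_i(Y_i),\qquad
\E_t\norm{v-d}^2\le p\sum_i\frac{\norm{D_i(Y_i)-d_i}^2}{p_i}.
\]
The second relation is an equality in sampled mode and is the Cauchy--Schwarz inequality in full mode. Take $\E_t$ in \eqref{eq:extragradient} and bound the left-hand side from below by \eqref{eq:barrier}. Since $\Delta p\le1$, the last terms of \eqref{eq:barrier} absorb $\gamma\Delta^2\E_t\norm{v-d}^2$. We arrive at
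\[
\E_tV^+\le V-\frac\tau2\Delta\sum_ib_i^2-\frac1{8\gamma}\E_t\norm{z^+-z}^2 .
\]

Let $n_{\rm sw}$, $n_{\rm av}$ and $n_{\rm re}$ count the switching steps, averaging steps and renewals, and let $\sum_{\rm av}$ denote summation over the averaging steps. Summing the decreases of $V$ and using monotone convergence, we get
\begin{equation}\label{eq:sums}
\E n_{\rm sw}\le8N,\qquad
\E\sum_{\rm av}\Delta\sum_ib_i^2\le12T,\qquad
\E\sum_{\rm av}\norm{z^+-z}^2\le192N\gamma^2M^2 .
\end{equation}
Since $\Delta\le1/N$, we have $\sum_{\rm av}\Delta\le5\theta/\tau+1/N$. Hence $\E\sum_{\rm av}\Delta p\le5T+1+12T\le18T$.

Each renewal of $i$ ends a period over which the numbers $\Delta b_i$ sum to $1$. As $b_i\le p_i/2$, it follows that $n_{\rm re}\le\frac12\sum_{\rm av}\Delta p$. Each averaging step either has $\Delta p=1$ or ends with a renewal. Thus $\E n_{\rm re}\le9T$, $\E n_{\rm av}\le27T$, and
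\[
\E(n_{\rm sw}+n_{\rm av}+n_{\rm re})\le8N+36T\le44T .
\]

Finally, a scan occurs at the start, after a switching step, or after the averaging steps have moved $z$ by more than $3\gamma M$ since the preceding scan. By \eqref{eq:sums} and the Cauchy--Schwarz inequality,
\[
\E\sum_{\rm av}\norm{z^+-z}\le\sqrt{27T\cdot192N}\,\gamma M=72S\gamma M .
\]
The expected number of scans is therefore at most $1+8N+24S\le33S$. In full mode these counts are deterministic, so the budget is respected. In sampled mode, Markov's inequality shows that each of the two limits is exceeded with probability at most $1/4$.
\end{proof}

\subsection{Majorization-guided accelerated switching proximal method}

For a target accuracy $\eps\in(0,1]$, set
\begin{equation}\label{eq:calibration}
\kappa:=\frac{2(M+\sigma)}\sigma,\qquad
R:=\frac{\eps}{9\kappa(L+M)},\qquad
\tau:=\frac{LR^2}2 .
\end{equation}
Then $R\le1/3$ and $\chi=18\kappa M(L+M)/(L\eps)\ge1$. Hence ASP applies to the models at any $x\in\Omega_0$, shifted by a constant, with $z^0=x$.

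A failed sampled run does not prove that the center is nearly stationary. A failed full run does, but it can cost $N_*$ times as much. We therefore follow a sampled failure by a full run only with probability $1/N_*$. The full run is given a stricter target, so that it can succeed only at centers where sampling is also likely to succeed.

\begin{algorithm}[H]
\caption{Majorization-guided accelerated switching proximal method}
\label{alg:outer}
\begin{algorithmic}[1]
\Require $x^0$ and the parameters in \eqref{eq:param} and \eqref{eq:calibration}.
\For{$k=0,1,\ldots$}
  \State Run ASP in sampled mode with $z^0=x^k$ and $H_i=\ell_{i,x^k}+3\tau$.
  \If{it returns a point $\bar z$}
    \State $x^{k+1}\gets\bar z$.
  \ElsIf{an independent coin with heads probability $1/N_*$ shows heads}
    \State Run ASP in full mode with $z^0=x^k$ and $H_i=\ell_{i,x^k}+5\tau$.
    \State If it returns a point $\bar z$, set $x^{k+1}\gets\bar z$. Otherwise \textbf{return} $x^k$.
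  \Else
    \State $x^{k+1}\gets x^k$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The behavior of an iteration is governed by the number $\omega(x):=\min_{z\in\B(x,R)}\ell_x(z)$, which is never computed.

\begin{proposition}[One outer iteration]\label{prop:step}
Suppose that Assumption~\ref{ass:data} holds and $x^k\in\Omega_0$.
\begin{enumerate}[\rm(i)]
\item If either run returns a point, then $F(x^{k+1})\le F(x^k)-\tau$ and $G_i(x^{k+1})\le-\tau$ for all $i\in[m]$. In particular, $x^{k+1}\in\Omega_0$.
\item If $\omega(x^k)\le-4\tau$, the sampled run succeeds with probability at least $1/2$.
\item If $\omega(x^k)>-4\tau$, a full run fails.
\item If a full run fails, then $\omega(x^k)>-6\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:invariant}, a returned point lies in $\B(x^k,R)$. It satisfies $\ell_{x^k}(\bar z)\le-2\tau$ in a sampled run and $\ell_{x^k}(\bar z)\le-4\tau$ in a full run. This proves (iii) and, together with \eqref{eq:major}, also (i). Condition \eqref{eq:margin} reads $\omega(x^k)\le-4\tau$ for the sampled run and $\omega(x^k)\le-6\tau$ for the full run. Hence (ii) and (iv) follow from Theorem~\ref{thm:inner}.
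\end{proof}

\section{Convergence analysis}\label{sec:outer}

We first show that the conclusion of Proposition~\ref{prop:step}(iv) certifies stationarity. As in~\cite{LZY}, the witness is the exact solution of a strongly convex model. This is the only step that uses the Slater condition.

\begin{lemma}[KKT transfer]\label{lem:kkt}
Suppose that Assumptions~\ref{ass:data} and \ref{ass:slater} hold. If $x\in\Omega_0$ and $\omega(x)>-6\tau$, then $x$ is an $\eps$-KKT point, with a multiplier satisfying $\norm\lambda_1\le\kappa$.
\end{lemma}

\begin{proof}
Let $z$ minimize $\ell_x+\frac L2\norm{\cdot-x}^2$, and put $\rho:=\norm{z-x}$. Strong convexity and $\ell_x(x)=0$ give $\ell_x(z)\le-L\rho^2$, so $z$ is feasible by \eqref{eq:major}. Since $\omega(x)>-3LR^2$, convexity along the segment from $x$ to $z$ gives $\ell_x(z)>-3LR\max\{R,\rho\}$. Combining these bounds and using $R\le1/3$, we find
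\begin{equation}\label{eq:witness}
\rho\le3R\le\min\{1,\eps\},\qquad \ell_x(z)\ge-9LR^2\ge-3LR .
\end{equation}

By optimality of $z$, there are $q_{i1}\in\partial Q_{i1}(z)$ and weights $\alpha_i\ge0$, $i\in[m]_0$, with sum $1$, such that $\ell_{i,x}(z)=\ell_x(z)$ whenever $\alpha_i>0$, and
\begin{equation}\label{eq:fj}
\sum_{i=0}^m\alpha_i\bigl(\nabla g_i(x)+q_{i1}-\zeta_i(x)\bigr)=-L(z-x).
\end{equation}
We bound $\alpha_0$ from below by testing at the Slater point. Since $\ell_{0,x}(s_x)\le M$ and $\norm{s_x-z}\le2$, the subgradient inequalities at $z$ give
\[
\alpha_0M-(1-\alpha_0)\sigma\ge\sum_{i=0}^m\alpha_i\ell_{i,x}(s_x)\ge\ell_x(z)-2L\rho\ge-9LR\ge-\frac1\kappa\ge-\frac\sigma2 .
\]
Thus $\alpha_0\ge1/\kappa$. Set $\lambda_i:=\alpha_i/\alpha_0$, so that $\sum_{i=0}^m\lambda_i\le\kappa$.

By \eqref{eq:fj} and the Lipschitz continuity of the gradients, the stationarity residual in Definition~\ref{def:kkt}, with $q_{i2}=\zeta_i(x)$, is at most $2\kappa L\rho\le6\kappa LR\le\eps$. If $i\in[m]$ and $\lambda_i>0$, then \eqref{eq:witness} yields
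\[
0\ge G_i(z)\ge G_i(x)-M\rho=\ell_{i,x}(x)-M\rho\ge\ell_x(z)-2M\rho\ge-(3L+6M)R .
\]
Hence $\sum_{i=1}^m|\lambda_iG_i(z)|\le\kappa(3L+6M)R\le\eps$.
\end{proof}

We can now state the upper bound.

\begin{theorem}[Oracle complexity]\label{thm:outer}
Suppose that Assumptions~\ref{ass:data} and \ref{ass:slater} hold, let $\eps\in(0,1]$, and set $K_\eps:=(F(x^0)-F_{\inf})/\tau$. All iterates of Algorithm~\ref{alg:outer} lie in $\Omega_0$. The algorithm terminates almost surely, and its output is always an $\eps$-KKT point. In expectation it uses
\begin{enumerate}[\rm(i)]
\item at most $2K_\eps+N_*=O(\eps^{-2})$ outer iterations, each of which evaluates every $\nabla g_i$ and $\zeta_i$ at most once;
\item at most
\[
352\,T\,(2K_\eps+N_*)=O\bigl(\min\{\sqrt m\,\eps^{-3},\ \eps^{-4}\}\bigr)
\]
component updates;
\item $O\bigl(\min\{\sqrt m\,\eps^{-3}+m^{7/4}\eps^{-5/2},\ m\eps^{-4}\}\bigr)$ function values.
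\end{enumerate}
The hidden constants depend only on $L$, $M$, $\sigma$ and $F(x^0)-F_{\inf}$.
\end{theorem}

\begin{proof}
The iterates stay in $\Omega_0$ by Proposition~\ref{prop:step}(i). The output is an $\eps$-KKT point by Proposition~\ref{prop:step}(iv) and Lemma~\ref{lem:kkt}.

We sort the outer iterations into three classes. In the first, the sampled run succeeds. Then $F$ decreases by at least $\tau$, so there are at most $K_\eps$ such iterations. In the second, the sampled run fails and $\omega(x^k)\le-4\tau$. At such a center, failure is conditionally no more likely than success, by Proposition~\ref{prop:step}(ii). Summing over $k$, we see that the expected size of this class is at most that of the first. In the third, the sampled run fails and $\omega(x^k)>-4\tau$. By Proposition~\ref{prop:step}(iii), each such failure ends the algorithm with conditional probability $1/N_*$. The expected size of this class is therefore at most $N_*$. Since $K_\eps=O(\eps^{-2})$ and $N_*\le\chi^2=O(\eps^{-2})$, this proves (i) and almost sure termination.

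By Theorem~\ref{thm:inner}, the conditional expected number of updates in an iteration is at most $176T+176N_*T/N_*=352T$. As $T=\min\{\sqrt N\chi,\chi^2\}$ and $\chi=O(\eps^{-1})$, we obtain (ii). In the same way, an iteration uses $O(T+NS)$ function values in expectation, including those needed to form the models. Since $S=\min\{N^{3/4}\chi^{1/2},\chi^2\}$, (iii) follows.
\end{proof}

\begin{remark}\label{rem:variants}
If $m\le\eps^{-2/5}$, the expected number of queries of all kinds is $O(\sqrt m\,\eps^{-3})$. If only the full run is used in every iteration, the method becomes deterministic. It then stops within $K_\eps+1$ iterations and $O(m^{3/2}\eps^{-3})$ updates. For fixed $m$, the exponent $3$ thus needs no randomization.
\end{remark}

\section{Lower complexity bound}\label{sec:lower}

We now show that Theorem~\ref{thm:outer}(ii) cannot be improved. An algorithm is any measurable rule that chooses its queries and its output from a random seed and the earlier answers. Query points and proximal stepsizes are unrestricted. We call a proximal query to one of $Q_{11},\ldots,Q_{m1}$ \emph{charged}. The total number of queries may be arbitrarily large, provided that it does not grow with the dimension.

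\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $m,J\ge1$ be integers, let $0<\eps\le1/200$, and let $n$ be sufficiently large in terms of $m$, $J$ and $\eps$. Suppose that an algorithm makes at most $J$ queries, of which at most
\[
c\min\{\sqrt m\,\eps^{-3},\ \eps^{-4}\}
\]
are charged. Then there is an instance of \eqref{eq:problem} on which it outputs an $\eps$-KKT point with probability at most $1/10$. This instance has $P_2=Q_{i2}=0$ and affine $g_1,\ldots,g_m$. It satisfies Assumptions~\ref{ass:data} and \ref{ass:slater} with $x^0=0$, $\sigma=1$, and $L,M,F(x^0)-F_{\inf}\le C$.
\end{theorem}

The theorem also covers methods whose cost is bounded in expectation. If such a method is stopped when either its charged or its total count exceeds four times the corresponding bound, it still finishes with probability at least $1/2$. Together with Theorem~\ref{thm:outer}, this proves \eqref{eq:rate}.

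The instance has about $\eps^{-2}$ blocks, which must be traversed in order, as in~\cite{CDHS}. Each block contains $r$ parallel chains of length about $1/(\eps\sqrt r)$. Long chains are inserted between nonconvex links in a similar way for minimax problems~\cite{ZXS}. We assign the odd and even links to different functions, following~\cite{WS}. The averaged gate between blocks is of the type used in~\cite{LP}, and the radial modification that neutralizes large queries comes from~\cite{DG}. A difficulty specific to Definition~\ref{def:kkt} is that its complementarity tolerance is too loose to prevent the multiplier from ignoring most chains. We resolve it with slack variables that force the multiplier to spread out.

\subsection{The chain functions}

The symbols introduced from here on are local to this section, and $O(\cdot)$ hides only absolute constants. Set
\[
\delta:=100\eps,\qquad I:=\lfloor\delta^{-2}\rfloor\ge4,\qquad r:=\min\{m,I\},\qquad K:=\Bigl\lfloor\frac1{\delta\sqrt r}\Bigr\rfloor\ge1 .
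\]
Let $v\in\R^{n_0}$, $n_0:=I(1+2rK)$, have coordinates $v_s$ and $v_{s,j,k}$. Here $s\in[I]$ is the block, $j\in[r]$ is the chain, and $k\in[2K]$. Define the \emph{heights}
\[
\eta_{s,j,0}:=v_s,\qquad
\eta_{s,j,k}:=\sqrt{rK}\,v_{s,j,k}\quad(0<k<2K),\qquad
\eta_{s,j,2K}:=\sqrt r\,v_{s,j,2K},
\]
and the \emph{links} $e_{s,j,k}:=[\eta_{s,j,k-1}-\eta_{s,j,k}-1/(2K)]_+$ for $k\in[2K]$. We call $v_{s,j,2K}$ a terminal coordinate. For $j\in[r]$, put
\[
o_j:=\Bigl(K\sum_{s}\sum_{k\text{ odd}}e_{s,j,k}^2\Bigr)^{1/2},\qquad
q_j:=\Bigl(K\sum_{s}\sum_{k\text{ even}}e_{s,j,k}^2\Bigr)^{1/2},
\]
and let
\[
q_0:=\frac1r\sum_{j=1}^ro_j+\sum_{s=1}^I[-v_s-1]_+ .
\]
These functions of $v$ are convex and nonnegative, and they vanish at $0$. For fixed $j\in[r]$, links of equal parity involve disjoint pairs of coordinates, so $o_j$ and $q_j$ are Lipschitz with constant $K\sqrt{2r}\le\sqrt2/\delta$. Since $\sqrt I\le1/\delta$, all of $q_0,\ldots,q_r$ are $(3/\delta)$-Lipschitz.

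Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$, and let $\varphi:=\pi/2+\arctan$. The smooth part is
\[
h(v):=-\sum_{s=1}^I\psi(\Theta_{s-1})\,\varphi(v_s),\qquad
\Theta_0:=1,\qquad
\Theta_s:=\frac1r\sum_{j=1}^r\psi(\eta_{s,j,2K}).
\]
It is nonincreasing in every coordinate. The gradient of $\Theta_s$ has entries $\psi'(\eta_{s,j,2K})/\sqrt r$, and its Hessian is diagonal with entries $\psi''(\eta_{s,j,2K})$. The summands of $h$ depend on disjoint sets of coordinates, and the functions $a\psi'(a)$ and $a\varphi'(a)$ are bounded. Consequently,
\begin{equation}\label{eq:hbounds}
-\pi I\le h\le0,\qquad\norm{\nabla h}=O(\sqrt I),\qquad\norm{\nabla^2h}=O(1),\qquad|\ip{\nabla h(v)}v|=O(I).
\end{equation}

\begin{lemma}\label{lem:slope}
Suppose that $\Theta_I(v)<3/4$. Let $\lambda_0=1$ and $\lambda_1,\ldots,\lambda_r\ge0$, with $\lambda_j\ge1/(2r)$ for at least $7r/8$ indices $j\in[r]$. Then every $\xi\in\nabla h(v)+\sum_{j=0}^r\lambda_j\partial q_j(v)$ has $\norm\xi\ge1/10$.
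\end{lemma}

\begin{proof}
For any direction $y$, the number $\ip\xi y$ is at most the directional derivative of $h+\sum_j\lambda_jq_j$ at $v$ along $y$. Let $s$ be the first block with $\Theta_s<3/4$. Then $\psi(\Theta_{s-1})=1$.

Suppose first that $v_s\le2$. Let $y$ raise all heights of block $s$ at unit rate. Then $\norm y^2=1+(2K-1)/K+1\le4$, and no link changes. Along $y$, the derivative of $h$ is at most $-\varphi'(v_s)<0$, and $\varphi'\ge1/5$ on $[-1,2]$. The derivative of $[-v_s-1]_+$ is nonpositive, and it equals $-1$ if $v_s<-1$. Thus $\ip\xi y\le-1/5$, which gives $\norm\xi\ge1/10$.

Now suppose that $v_s>2$. Since $\Theta_s<3/4$, more than $r/4$ indices $j$ have $\eta_{s,j,2K}<3/4$. Let $\cJ$ consist of those that also satisfy $\lambda_j\ge1/(2r)$, so that $|\cJ|\ge r/8$. For $j\in\cJ$,
\[
\sum_ke_{s,j,k}\ge v_s-\eta_{s,j,2K}-1>0,
\]
and hence $\rho_j:=o_j(v)+q_j(v)>0$. For every $j\in\cJ$, $s'\in[I]$ and $k\in[2K]$, let $y$ raise $\eta_{s',j,k}$ at the rate $\rho_j^{-1}\sum_{l\le k}e_{s',j,l}$. The other coordinates of $y$ are zero.

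For small $t>0$, passing from $v$ to $v+ty$ multiplies every link with chain index $j\in\cJ$ by $1-t/\rho_j$. It leaves the other links and all $v_{s'}$ unchanged, and it does not increase $h$. Therefore
\[
\ip\xi y\le-\sum_{j\in\cJ}\frac{o_j(v)/r+\lambda_jq_j(v)}{\rho_j}\le-\frac{|\cJ|}{2r}.
\]
The triangle and Cauchy--Schwarz inequalities give $\sum_{s'}(\sum_le_{s',j,l})^2\le\rho_j^2$. Hence
\[
\norm y^2\le|\cJ|\Bigl(\frac{2K-1}{rK}+\frac1r\Bigr)\le\frac{3|\cJ|}r .
\]
We conclude that $\norm\xi^2\ge|\cJ|/(12r)\ge1/96$.
\end{proof}

\subsection{The hard instances}

Let $\nu:=n-r-1\ge n_0$. We call $U\in\R^{\nu\times n_0}$ \emph{regular} if its singular values lie in $[1/2,2]$. With $\Lambda:=6/\delta$ and a radius $D>0$, define on $\R^\nu$
\[
h^U(x):=\Bigl(1-\psi\Bigl(\frac{\norm x}{6D}\Bigr)\Bigr)h(U^\top x),\qquad
q_j^U(x):=\max\bigl\{q_j(U^\top x),\ 2\Lambda(\norm x-D)\bigr\}.
\]
By \eqref{eq:hbounds}, $|\ip{\nabla h^U(x)}x|\le C_1I$ for an absolute constant $C_1\ge1$, whatever $U$ and $D$ are. We fix $D:=100C_1I$. If $\norm U\le2$, then $q_j(U^\top\cdot)$ is $\Lambda$-Lipschitz. In that case only the first term of $q_j^U$ is active for $\norm x<D$, and only the second for $\norm x>2D$. For $\norm x>5D$ we also have $h^U(x)=0$, so none of these functions depends on $U$ there.

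The instance associated with $U$ has variables $x\in\R^\nu$ and $t=(t_0,\ldots,t_r)$. Its data are
\begin{align*}
f&:=\delta^2h^U(x/\delta)+\frac1r\sum_{j=1}^rt_j,
&P_1&:=\delta^2q_0^U(x/\delta)+2|t_0|+\max_{j\in[r]}[t_j]_+,\\
g_j&:=-t_0-t_j,
&Q_{j1}&:=\delta^2q_j^U(x/\delta),\qquad j\in[r].
\end{align*}
For $r<i\le m$ we take $g_i:=-1$ and $Q_{i1}:=0$. All subtracted terms are zero.

Let $U$ be regular. From \eqref{eq:hbounds}, $\delta\sqrt I\le1$, $D\ge I$ and $\delta\Lambda=6$, we see that $L$ and $M$ are $O(1)$. The origin is feasible and $F(0)\le0$. Every feasible point has $t_j\ge-t_0$ for $j\in[r]$, and therefore
\[
F(x,t)\ge-\pi+\delta^2q_0^U(x/\delta)+|t_0|+\max_{j\in[r]}[t_j]_+ .
\]
Thus $\Omega_0$ is bounded and $F(0)-F_{\inf}\le\pi$. Increasing $t_0$ by $1$ verifies Assumption~\ref{ass:slater} with $\sigma=1$. It also verifies the condition of~\cite{LZY} recalled in Remark~\ref{rem:slater}, with $\mu_i=1$ and $\sigma_S=1/2$.

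\begin{lemma}\label{lem:terminal}
If $U$ is regular and $(\delta x,t)$ is an $\eps$-KKT point of the associated instance, then $\norm x\le5D$ and $\eta_{I,j,2K}(U^\top x)\ge1/4$ for some $j\in[r]$.
\end{lemma}

\begin{proof}
Let $(\delta z,t')$ and $\lambda$ be the witnesses in Definition~\ref{def:kkt}. Then $\norm{z-x}\le1/100$. For $j\in[r]$, the $t_j$-component of the stationarity residual is at least $1/r-\lambda_j$. Hence the number of $j\in[r]$ with $\lambda_j<1/(2r)$ is at most $4r^2\eps^2\le4r\eps^2/\delta^2\le r/8$.

The $x$-component of the residual, divided by $\delta$, has norm at most $1/100$. By the subdifferential formula for a maximum, it equals
\begin{equation}\label{eq:residual}
\nabla h^U(z)+\sum_{j=0}^r\lambda_j\Bigl((1-\vartheta_j)U\xi_j+2\Lambda\vartheta_j\frac z{\norm z}\Bigr),
\end{equation}
with $\xi_j\in\partial q_j(U^\top z)$ and $\vartheta_j\in[0,1]$. If $\norm z<D$, then all $\vartheta_j=0$ and the radial terms are absent. If $\norm z>2D$, then all $\vartheta_j=1$.

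We claim that $\Lambda\sum_j\lambda_j\vartheta_j\le1/100$. This is clear if $\norm z<D$. Otherwise, take the inner product of \eqref{eq:residual} with $z/\norm z$. Since $\ip{\xi_j}{U^\top z}\ge q_j(U^\top z)-q_j(0)\ge0$, we get $2\Lambda\sum_j\lambda_j\vartheta_j\le1/100+C_1I/D=2/100$, as claimed.

In particular $\vartheta_0<1$, so $\norm z\le2D$. This gives $\norm x\le5D$ and $\nabla h^U(z)=U\nabla h(U^\top z)$. Put $\xi:=\nabla h(U^\top z)+\sum_{j=0}^r\lambda_j\xi_j$. The vector $U\xi$ differs from \eqref{eq:residual} by at most $3\Lambda\sum_j\lambda_j\vartheta_j$ in norm. Hence $\norm\xi\le2\norm{U\xi}\le8/100$.

Lemma~\ref{lem:slope} now forces $\Theta_I(U^\top z)\ge3/4$. So at least $3r/4$ indices $j$ have $\eta_{I,j,2K}(U^\top z)>1/2$. If all these heights were below $1/4$ at $U^\top x$, then $\norm{U^\top(z-x)}^2\ge3/64$. This contradicts $\norm{U^\top(z-x)}\le1/50$.
\end{proof}

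\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $(I-1)rK/2\ge\sqrt r\,\delta^{-3}/8$ and $r\ge\min\{m,\delta^{-2}/2\}$. It therefore suffices to treat algorithms with at most $(I-1)rK/2$ charged queries. We enforce both query limits on every run, and we ignore queries whose answers do not involve $U$. Let the columns of $U$ be independent Gaussian vectors with mean zero and covariance $1/\nu$ times the identity. We run the algorithm against a simulated oracle, and then show that the simulation is very likely exact.

\emph{The simulation.} Each coordinate of $v$, together with its column of $U$, is either hidden or exposed. Opening block $s$ means exposing $v_s$ and all $v_{s,j,1}$. At the start, block $1$ is opened and everything else is hidden. Suppose that $s$ is the last opened block and that a proximal query to $Q_{j1}$, $j\in[r]$, arrives. We then perform these steps in order:
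\begin{enumerate}[(a)]
\item expose the first hidden coordinate of chain $j$ in block $s$, if there is one;
\item answer the query;
\item expose the next hidden coordinate of that chain, if there is one;
\item if $\lceil rK/2\rceil$ charged queries have been made since block $s$ was opened, expose all of block $s$ and open block $s+1$.
\end{enumerate}
Value queries are answered from the instance associated with $U$. Gradient and proximal queries are answered from the instance associated with $U^\circ$, the matrix obtained from $U$ by replacing its hidden columns with zero.

These rules have three consequences. First, at step (b), the two ends of each link in $q_j$ are both hidden or both exposed. Second, between charged queries the same is true of every odd link, and fewer than $r/2$ terminal coordinates of block $s$ are exposed, since each takes $K$ queries. Third, no charged query is made after block $I$ is opened, so its terminal coordinates stay hidden.

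To each query we attach a \emph{test point} in $\R^\nu$. It is $1/\delta$ times the $x$-part of the query point for a value or gradient query, and of the returned point for a proximal query. The output of the algorithm gives one more test point in the same way. Let $\mathcal E$ be the event that $U$ is regular and that every test point $x$ with $\norm x\le5D$ satisfies
\begin{equation}\label{eq:small}
|\ip ux|<\frac1{4K\sqrt{rK}}\quad\text{for every column $u$ hidden when $x$ is formed.}
\end{equation}

\emph{On $\mathcal E$, all answers are correct for $U$.} Consider a gradient or proximal query with test point $x$. We claim that the queried function is the same for $U$ and $U^\circ$ in a neighborhood of $x$. If $\norm x>5D$, this holds because $\norm{U^\circ}\le\norm U\le2$. Otherwise \eqref{eq:small} shows that, near $x$, all hidden heights are smaller than $1/(4K)$ in absolute value. For both matrices, links with two hidden ends then vanish, and so do the terms $[-v_{s'}-1]_+$ with $v_{s'}$ hidden. This proves the claim for $Q_{j1}$ and $P_1$. For $f$, note that $\psi$ vanishes at the hidden terminal heights. So every $\Theta_{s'}$ is the same for both matrices, and $\Theta_{s'}<1/2$ for $s'\ge s$. The terms of $h$ that contain a hidden $v_{s'}$ therefore vanish, and the other terms agree.

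It follows that the gradients are correct. A simulated proximal point is a local minimizer of the true proximal objective, and by convexity it is the true proximal point. Thus, on $\mathcal E$, the simulated run is the true run. By \eqref{eq:small} and Lemma~\ref{lem:terminal}, its output is not an $\eps$-KKT point.

\emph{The event $\mathcal E$ is likely.} Fix the seed of the algorithm. Apply the Gram--Schmidt process to the successive test points, which yields at most $J+1$ orthonormal vectors $w_1,w_2,\ldots$. Regard $U^\top w_l$ as disclosed as soon as $w_l$ is formed. A value query with test point $x$ depends on $U$ only through $U^\top x$. Hence all simulated answers, and the next test point, are determined by the exposed columns and the disclosed vectors.

Orthogonal components of an isotropic Gaussian vector are independent. So, by induction, given the information available just before $U^\top w_l$ is disclosed, the components of the hidden columns orthogonal to $w_1,\ldots,w_{l-1}$ are independent centered Gaussian vectors with variance $1/\nu$ in each direction. In particular, $\ip u{w_l}^2$ has conditional mean $1/\nu$ for each hidden column $u$. Let $\Gamma$ be the sum of $\ip u{w_l}^2$ over all $l$ and all columns $u$ hidden when $w_l$ is formed. Then
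\[
\E\Gamma\le\frac{n_0(J+1)}\nu .
\]
A column that is hidden at some time was hidden at all earlier times. The inner products in \eqref{eq:small} are therefore at most $5D\sqrt\Gamma$ in absolute value. By Markov's inequality, \eqref{eq:small} holds for all the relevant test points with probability tending to $1$ as $\nu\to\infty$, uniformly over algorithms. Also, $U^\top U$ tends to the identity in probability. Hence $\mathcal E$ has probability at least $19/20$ for large $n$.

Conditionally on $U$ being regular, the success probability is then at most $1/19$. Some regular $U$ thus gives the required instance.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For DC problems with $m$ composite constraints and a uniform Slater condition, the dimension-free cost of an $\eps$-KKT point is $\Theta(\min\{\sqrt m\,\eps^{-3},\eps^{-4}\})$ individual proximal evaluations. The bound is attained by a feasible method with $O(\eps^{-2})$ expected outer iterations, which switches only on large violations and treats the remaining ones through a sampled barrier.

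Optimality is proved for the number of component updates as a function of $m$ and $\eps$. We do not claim it for the dependence on $L$, $M$ and $\sigma$, for which the method needs bounds as input. Nor do we claim it for the number of function values when $m\gg\eps^{-2/5}$, where the technique of~\cite{CJJS} may be more economical. We also do not know whether a deterministic method can achieve the factor $\sqrt m$, and we have not tested the method numerically.

\end{document}
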